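# How Many Sample-Compressed Voters Does a Majority Vote Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many voters, each reconstructed from $l$ examples, are needed to reach risk $\epsilon$ on every partial concept class of VC dimension $d$. For $d\le l<2d$, the answer is $2^l\binom{l}{d}^{-1}\ln\frac1{2\epsilon}$ up to a factor polynomial in $d$. For $l=d$, we also find the leading constant. The upper bound comes from a single similarity function, defined by the escape time of a random walk. The lower bound holds even if the learner knows the distribution, hand-picks the examples, attaches messages to them, and combines the voters by an arbitrary rule.

## 1. Introduction

Germain et al. (2011) describe the SVM as a majority vote of classifiers that each depend on at most one training example, and they suggest using voters that depend on several. Their risk bounds favor a small compression size $l$. Smaller voters are weaker, however, so more of them should be needed. We ask for the rate of exchange between the size of the voters and their number, on problems of VC dimension $d$. For $d\le l<2d$, we show that it is governed by

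$$\Lambda\;\stackrel{\text{def}}{=}\;2^l\Big/\binom ld .$$

In particular, polynomially many voters suffice if and only if $l\ge 2d-O(\sqrt{d\ln d})$.

Larger voters have been studied extensively. For total concept classes, Moran & Yehudayoff (2016) fit every realizable sample with $2^{O(d)}$ voters of size $O(d)$, and Cai et al. (2026) do so with one voter of size $O(d^2\log^2d)$. For partial classes, exact compression of bounded size can be impossible (Alon et al., 2021b).

Below $2d$, the closest work is on weak learning. Helmbold & Warmuth (1995) show that $2d-\Omega(\sqrt{d\log d})$ random examples give an inverse-polynomial advantage over guessing. The one-inclusion predictor (Haussler et al., 1994; Rubinstein et al., 2009) has advantage $\Omega(1/\Lambda)$, so boosting gives a vote of $O(\Lambda^2\ln\frac1\epsilon)$ voters. The square is unavoidable for majority votes over a black-box weak learner (Freund, 1995). The method of Alon et al. (2021a) would fit $m$ examples with $O(\Lambda\log m)$ voters, but it replaces the vote by a lookup table. We obtain a dependence linear in $\Lambda$ with an ordinary vote, independently of $m$.

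In the other direction, Goldman et al. (1995) show that weak learning can require about $d$ *random* examples. Such bounds do not carry over to sample compression. A short message identifies any member of a small class, and $d$ well-chosen examples describe any sample from a maximum class (Floyd & Warmuth, 1995). To our knowledge, no lower bound on the number of voters that grows with $d$ was known for any $l\ge d$. We prove an exponential one, with the optimal exponent. The hard class is partial, in the way that large-margin classifiers are: each concept labels only some of the inputs. Our upper bound also covers total classes, but we do not know whether they can be equally hard.

## 2. Ensembles of Sample-Compressed Voters

An example is a pair $(x,y)\in\mathcal X\times\{-1,+1\}$. To avoid questions of measurability, $\mathcal X$ is countable. The risk of a classifier $h$ under a distribution $D$ is $R_D(h)=\Pr_{(x,y)\sim D}(h(x)\ne y)$. We write $[N]=\{1,\dots,N\}$ and $\binom n{\le j}=\sum_{i\le j}\binom ni$.

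**Concept classes.** A *partial concept* is a function from a subset of $\mathcal X$ to $\{-1,+1\}$, and a *class* is a set of partial concepts (Alon et al., 2021b). A sequence of examples is *realizable* if some concept of the class is defined and correct on all of them. A distribution is realizable if every finite sequence from its support is. This includes the empirical distribution of any realizable training sequence. A set of inputs is *shattered* if all its labelings are realizable, and the VC dimension is the largest size of a shattered set.

**Voters.** A *scheme of size $l$* has a finite output alphabet $\mathcal A$. For each sequence $S'$ of at most $l$ examples, repetitions allowed, it has a set of messages with a prior $P_{S'}$. From $S'$ and a message $\mu$, it reconstructs a voter $h^\mu_{S'}:\mathcal X\to\mathcal A$, measurably in $\mu$. The sample-compressed classifiers (*sc-classifiers*) of Germain et al. (2011) have $\mathcal A=\{-1,+1\}$. A larger alphabet lets a voter report a similarity score to any fixed precision. A scheme is *finite* if it uses the same finite message set for every $S'$.

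**Ensembles.** An *ensemble of $T$ voters for $D$* is a classifier

$$x\;\mapsto\;\Phi\big(h^{\mu_1}_{S_1}(x),\dots,h^{\mu_T}_{S_T}(x)\big),$$

where the examples in $S_1,\dots,S_T$ belong to the support of $D$ and $\Phi:\mathcal A^T\to\{-1,+1\}$ is arbitrary. The sequences, the messages and $\Phi$ may all depend on $D$.

**Definition 1.** *Let $T(d,l,\epsilon)$ be the least $T$ such that every class of VC dimension at most $d$ has a finite scheme of size $l$ for which every realizable $D$ admits an ensemble of $T$ voters with risk at most $\epsilon$.*

The following theorem is our main result. Its proof occupies Sections 2.1 to 2.3.

**Theorem 2.** *For all $1\le d\le l<2d$ and $0<\epsilon<\frac12$,*

$$\frac{\Lambda}{2(l-d)^{3/2}+1}\,\ln\frac1{2\epsilon}\;\le\;T(d,l,\epsilon)\;\le\;\Big\lceil 2(d+1)\,\Lambda\,\ln\frac1{2\epsilon}\Big\rceil .$$

*Moreover, when $l=d$,*

$$(2^{d+1}-2)\ln\frac1{2\epsilon}\;\le\;T(d,d,\epsilon)\;\le\;\Big\lceil\Big(1+\frac3d\Big)2^{d+1}\ln\frac1{2\epsilon}\Big\rceil .$$

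Stirling's formula gives $\ln\Lambda=\Theta((2d-l)^2/d)+O(\ln d)$. For fixed $\epsilon$, this yields the threshold announced in the introduction.

### 2.1. The Escape-Time Similarity

Let $l\ge d\ge1$ and $n=l+1$. Denote by $\pi_j$ the map that flips coordinate $j$ of the cube $\{-1,+1\}^n$. The simple random walk applies a uniformly chosen $\pi_j$ at each step. For a proper subset $H$ of the cube, let $e_H(u)$ be the expected number of steps that the walk started at $u$ takes to leave $H$, with $e_H(u)=0$ for $u\notin H$. Put $\psi_H\stackrel{\text{def}}{=}1+e_H$. Conditioning on the first step gives

$$\frac1n\sum_{j=1}^n\psi_H(\pi_ju)\;=\;\psi_H(u)-1\qquad\text{for all }u\in H.\tag{1}$$

We also define

$$\tau_j\stackrel{\text{def}}{=}\binom{l+1}{\le j}\Big/\binom lj\qquad\text{and}\qquad\Psi\stackrel{\text{def}}{=}1+\sum_{j=0}^d\tau_j .$$

The next proposition says that no set of VC dimension $d$ holds the walk longer than a Hamming ball of radius $d$. Its proof combines shifting (Frankl, 1983) with a discrete version of the two-point comparison used for Brownian exit times by Burchard & Schmuckenschläger (2001).

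**Proposition 3.** *If $H\subseteq\{-1,+1\}^n$ has VC dimension at most $d$, then $\psi_H\le\Psi$. Furthermore, $\Psi\le2(d+1)\Lambda$, and $\Psi\le(1+3/d)2^{d+1}$ when $l=d$.*

*Proof.* Fix a coordinate $i$ and split the cube into pairs $\{u^-,u^+\}$ that differ only there, the superscript giving the value of that coordinate. The *shift* $H'$ of $H$ is obtained as follows: in each pair containing exactly one member of $H$, that member is placed at $u^-$. We first show that $\max e_H\le\max e_{H'}$.

For nonnegative functions on the cube, write $f\prec g$ if every pair satisfies

$$\max\{f(u^-),f(u^+)\}\le g(u^-)\quad\text{and}\quad f(u^-)+f(u^+)\le g(u^-)+g(u^+).$$

This relation is preserved by sums and positive multiples, and $1\prec1$. If $f\prec g$, then:

- $f\circ\pi_j\prec g\circ\pi_j$ for $j\ne i$, because $\pi_j$ permutes the pairs;
- $f+f\circ\pi_i\prec g+g\circ\pi_i$, by the second inequality;
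- $\mathbf 1_Hf\prec\mathbf 1_{H'}g$, where the first inequality handles the pairs that meet $H$ once.

Now let $f_0=0$ and

$$f_{t+1}=\mathbf 1_H\cdot\Big(\frac12+\frac1{2n}\sum_{j=1}^n(f_t+f_t\circ\pi_j)\Big),$$

and define $g_t$ likewise from $H'$. By induction, $f_t\prec g_t$. Consider the lazy walk, which stays in place with probability $\frac12$. The value $2f_t(u)$ is the expected minimum of $t$ and its exit time from $H$. Hence $f_t\to e_H$ and $g_t\to e_{H'}$, which gives $\max e_H\le\max e_{H'}$.

Shifting never increases the VC dimension (Frankl, 1983). Repeated shifts end in a set that is closed under changing a $+1$ into a $-1$. Such a set shatters the positive coordinates of each of its members. It therefore lies in the ball of vectors with at most $d$ positive coordinates. Escape times increase with the set, so it remains to bound them for this ball.

Let $\theta_j$ be the expected time for the number of positive coordinates to go from $j$ to $j+1$. Then $\theta_0=1$ and

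$$(n-j)\,\theta_j=n+j\,\theta_{j-1}.\tag{2}$$

Multiplying by $\binom nj/n$ gives $\binom lj\theta_j=\binom nj+\binom l{j-1}\theta_{j-1}$, so $\theta_j=\tau_j$. The walk thus leaves the ball in expected time at most $\tau_0+\dots+\tau_d$, and $\psi_H\le\Psi$.

By Equation (2) and induction, $\tau_j$ increases with $j$. Since $\tau_0=1$ and $\tau_d\le2\Lambda$, we get $\Psi\le2+2d\Lambda\le 2(d+1)\Lambda$. When $l=d$, we have $1+\tau_d=2^{d+1}$ and $\tau_{d-1}\le2^{d+1}/d$. Each of the remaining $d-1$ terms is at most $2^{d+1}/\binom d2$, which gives the last bound. □

Fix a class of VC dimension at most $d$. Given $S'=\langle(x_1,y_1),\dots,(x_l,y_l)\rangle$ and an input $x$, let $H$ be the set of realizable labelings of $(x_1,\dots,x_l,x)$. It has VC dimension at most $d$, even when some inputs coincide. The *escape-time similarity* is

$$k(S',x)\;\stackrel{\text{def}}{=}\;\ln\frac{\psi_H(y_1,\dots,y_l,+1)}{\psi_H(y_1,\dots,y_l,-1)} .$$

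It favors the label that lies deeper inside $H$. It takes finitely many values and satisfies $|k|\le\ln\Psi$, so it defines a finite scheme that needs no messages.

**Theorem 4.** *For every realizable $D$ and every $T$, there are sequences $S_1,\dots,S_T$ of $l$ examples from the support of $D$ such that $F(x)=\sum_{t=1}^Tk(S_t,x)$ satisfies*

$$\mathop{\mathbf E}_{(x,y)\sim D}e^{-yF(x)}\;\le\;e^{-T/\Psi}.$$

*Consequently, the vote $\operatorname{sgn}F$ has risk at most $e^{-T/\Psi}$, and some function of $F$ has risk at most $\frac12e^{-T/\Psi}$.*

*Proof.* Draw $n$ independent examples from any realizable distribution $D'$, and let $S'$ consist of the first $l$. Let $\mathbf y$ be the vector of the $n$ labels and $H$ the set of realizable labelings of the $n$ inputs, so that $\mathbf y\in H$. Permuting the examples permutes the coordinates of $\mathbf y$ and of $H$ together. Exchangeability, Equation (1) and Proposition 3 therefore give

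$$\mathbf E\,e^{-y_nk(S',x_n)}=\mathbf E\,\frac{\psi_H(\pi_n\mathbf y)}{\psi_H(\mathbf y)}=\mathbf E\,\frac1n\sum_{j=1}^n\frac{\psi_H(\pi_j\mathbf y)}{\psi_H(\mathbf y)}=1-\mathbf E\,\frac1{\psi_H(\mathbf y)}\le1-\frac1\Psi .$$

Hence some $S'$ from the support of $D'$ satisfies $\mathbf E_{(x,y)\sim D'}\,e^{-yk(S',x)}\le e^{-1/\Psi}$.

We now use confidence-rated boosting (Schapire & Singer, 1999). Having chosen $S_1,\dots,S_{t-1}$, let $D'(x,y)$ be proportional to $D(x,y)\exp(-y\sum_{t'<t}k(S_{t'},x))$. This distribution has the same support as $D$, so we can choose $S_t$ as above. Each round multiplies the exponential loss by at most $e^{-1/\Psi}$. This proves the inequality, and the exponential loss bounds the risk of $\operatorname{sgn}F$.

Finally, let $p_v^\pm=\Pr(F(x)=v,\ y=\pm1)$. The best function of $F$ has risk

$$\sum_v\min\{p_v^+,p_v^-\}\;\le\;\frac12\sum_v\big(p_v^+e^{-v}+p_v^-e^{v}\big)\;\le\;\frac12e^{-T/\Psi}.\qquad\square$$

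Proposition 3 and Theorem 4 prove both upper bounds of Theorem 2.

**Remark 5.** *Requiring a weighted majority of binary sc-classifiers costs only a factor $O(l)$ over the vote $\operatorname{sgn}F$. Indeed, with $B=\lceil\log_2(2\Psi\ln\Psi)\rceil$, we can approximate $k(S',x)$ within $1/(2\Psi)$ by a signed binary expansion $\ln\Psi\cdot\sum_{\mu=1}^B2^{-\mu}h^\mu_{S'}(x)$, where $h^\mu_{S'}(x)=\pm1$. The resulting vote of $BT$ sc-classifiers has risk at most $e^{-T/(2\Psi)}$.*

### 2.2. Turán Families with Small Leakage

A class of VC dimension $d$ must forbid a labeling of every $d+1$ inputs. A forbidden labeling of $j$ inputs can help a voter that holds $j-1$ of them: if their labels match it, the last label is determined. Short prohibitions are matched more often, but fewer of them are needed. The following definition measures this trade-off.

**Definition 6.** *A* Turán family *on $[N]$ is a family $\mathcal J$ of subsets, of sizes between $2$ and $d+1$, such that every $(d+1)$-subset of $[N]$ contains a member of $\mathcal J$. For $I\subseteq[N]$ and $i\notin I$, let*

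$$L(I,i)\;\stackrel{\text{def}}{=}\sum_{J\in\mathcal J:\ J\setminus I=\{i\}}\ln\frac{2^{|J|}-1}{2^{|J|}-2},$$

*and let $L(I,i)=0$ for $i\in I$. The* leakage *of $\mathcal J$ is $\max_{|I|\le l}\frac1N\sum_{i=1}^NL(I,i)$.*

The term contributed by $J$ is at most $1/(2^{|J|}-2)\le2^{1-|J|}$. For $d\le l<2d$, put $r=l-d$ and

$$\Gamma\;\stackrel{\text{def}}{=}\;\begin{cases}\ln\dfrac{2^{d+1}-1}{2^{d+1}-2}&\text{if }r=0,\\[2mm](2r^{3/2}+1)/\Lambda&\text{if }r\ge1.\end{cases}$$

The family of all $(d+1)$-sets has leakage of order $\binom ld2^{-d}$, which stops being small near $l=1.29d$. To reach $2d$, we use a sparse family of shorter sets. Random choice followed by alteration is a standard way to build Turán systems (see Sidorenko, 1995, for background). Here it must also be controlled around every set $I$ that a learner might select.

**Proposition 7.** *For fixed $d\le l<2d$, there are Turán families $\mathcal J_N$ on $[N]$ whose leakage is at most $\Gamma+o(1)$ as $N\to\infty$.*

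*Proof.* If $r=0$, take all $(d+1)$-sets. Each $L(I,i)$ then has at most one term, equal to $\Gamma$.

If $1\le r\le d-1$, put $b=d-r\ge1$ and $p=r/\binom db<1$. Let $\mathcal T$ contain each $(b+1)$-set independently with probability $p$. Let $\mathcal J_N$ consist of $\mathcal T$ and of all $(d+1)$-sets that contain no member of $\mathcal T$. This is a Turán family.

Fix $I$ with $|I|\le l$ and $i\notin I$. Call a $b$-set $K\subseteq I$ *linked to $i$* if $K\cup\{i\}\in\mathcal T$. Then $L(I,i)$ is at most

$$\xi_i\stackrel{\text{def}}{=}2^{-b}\,\#\{b\text{-subsets of }I\text{ linked to }i\}+2^{-d}\,\#\{d\text{-subsets of }I\text{ containing no set linked to }i\}.$$

Since $(1-p)^{\binom db}\le e^{-r}$, we have

$$\mathbf E\,\xi_i\;\le\;r\,2^{-b}\binom lb\Big/\binom db\;+\;2^{-d}e^{-r}\binom ld .$$

We also have $\binom lb/\binom db=\binom ld/\binom{2r}r$, $\ 2^{-b}=4^r2^{-l}$, and $\binom{2r}r\ge4^r/(2\sqrt r)$. The first term is therefore at most $2r^{3/2}/\Lambda$. The second equals $(2/e)^r/\Lambda$. Hence $\mathbf E\,\xi_i\le\Gamma$.

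For fixed $I$, the variables $\xi_i$ depend on disjoint sets of random choices and lie in $[0,2^{l+1}]$. By Hoeffding's inequality, their sum exceeds $N\Gamma+N^{2/3}$ with probability at most $\exp(-2N^{1/3}/4^{l+1})$. There are at most $(N+1)^l$ sets $I$. For large $N$, some outcome thus has leakage at most $\Gamma+N^{-1/3}$. □

### 2.3. A Class That Needs Exponentially Many Voters

We state the lower bound in PAC-Bayesian form, so that it also covers continuous message sets.

**Theorem 8.** *For all $1\le d\le l<2d$, there is a class of VC dimension at most $d$ with the following property. For every scheme of size $l$, every $T\ge1$ and every $\eta>0$, there is a finitely supported realizable distribution $D$ such that*

$$\mathop{\mathbf E}_{(\mu_1,\dots,\mu_T)\sim Q}R_D\Big(\Phi\big(h_{S_1}^{\mu_1},\dots,h_{S_T}^{\mu_T}\big)\Big)\;\ge\;\frac12e^{-T\Gamma}-\eta\Big(1+\mathrm{KL}\big(Q\,\|\,P_{S_1}\times\dots\times P_{S_T}\big)\Big)$$

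*for all sequences $S_1,\dots,S_T$ of at most $l$ examples from the support of $D$, all rules $\Phi$, and all distributions $Q$ on the messages.*

*Proof.* We attach a forbidden labeling to each set of a Turán family and draw a random concept that avoids all of them. Three obstacles then remain. First, the voters together hold up to $Tl$ examples, and $\Phi$ might pool what they know. We prevent this by sharing each forbidden labeling among the inputs concerned, using the generalized inner product of Babai et al. (1992), as in leakage-resilient secret sharing (Kumar et al., 2019). This is Claim 1. Second, some forbidden labelings remain visible to a single voter. Claim 2 bounds their effect by the leakage. Third, the learner makes its choices after seeing $D$. An exponential moment bound lets us pay for all of these choices at once.

**The class.** Fix integers $N>d$ and $s\ge1$, and let $\mathcal J=\mathcal J_N$. For $J\in\mathcal J$, let $\mathbb F_J$ be the field with $2^{|J|}$ elements, identified with $\{-1,+1\}^J$ by any bijection. The inputs are divided into disjoint finite parts $\mathcal X_1,\dots,\mathcal X_N$. An input in $\mathcal X_i$ is a list of *shares* $(a_{i,J},v_{i,J})\in\mathbb F_J\times\mathbb F_J^s$, one for each $J\ni i$. For $\mathbf x\in\mathcal X_1\times\dots\times\mathcal X_N$, define

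$$\phi_J(\mathbf x)\;\stackrel{\text{def}}{=}\;\sum_{i\in J}a_{i,J}+\sum_{c=1}^s\prod_{i\in J}v_{i,J}(c).$$

Call $(\mathbf x,\mathbf y)$, with $\mathbf y\in\{-1,+1\}^N$, *admissible* if $\mathbf y_J\ne\phi_J(\mathbf x)$ for every $J\in\mathcal J$. Each admissible pair defines the partial concept $x_i\mapsto y_i$ on $\{x_1,\dots,x_N\}$. Our class consists of these concepts for all $(N,s)$, with disjoint input sets for different $(N,s)$.

A shattered set lies in the domain of one concept, so it has the form $\{x_i:i\in U\}$ with $x_i\in\mathcal X_i$. If $|U|=d+1$, then $U$ contains some $J\in\mathcal J$. The labeling $\phi_J$ depends only on $(x_i)_{i\in J}$, and no concept gives that labeling to these inputs. The VC dimension is therefore at most $d$.

**The random distribution.** We will choose $N$ large and then $s$ large. Let $\mathbf E_0$ denote expectation over a uniform pair $(\mathbf x,\mathbf y)$, and put

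$$\rho_J\;\stackrel{\text{def}}{=}\;\frac{\mathbf 1[\phi_J(\mathbf x)\ne\mathbf y_J]}{1-2^{-|J|}} .$$

Given $\mathbf y$, the values $\phi_J$ are independent and uniform. Any product of distinct $\rho_J$ is thus a probability density. Draw $(\mathbf x,\mathbf y)$ with density $\prod_{J\in\mathcal J}\rho_J$, and let $D$ be uniform on the $N$ examples $(x_i,y_i)$. The pair is admissible, so $D$ is realizable.

For now, fix the following objects in advance:

- a rule $\Phi$;
- $T$ sequences of at most $l$ indices from $[N]$, with underlying sets $I_1,\dots,I_T$;
- $T$ arbitrary functions $g_t(S',x)$ with values in $\mathcal A$.

Let $S_t$ be the examples picked out by the $t$-th index sequence. Let $R$ be the risk under $D$ of $x\mapsto\Phi(g_1(S_1,x),\dots,g_T(S_T,x))$, and set

$$\epsilon_0\stackrel{\text{def}}{=}\frac12e^{-T\Gamma}-\frac\eta4,\qquad X\stackrel{\text{def}}{=}e^{\eta N(\epsilon_0-R)}\le e^{\eta N}.$$

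Call $J\in\mathcal J$ *exposed* if $|J\setminus I_t|\le1$ for some $t$, and *hidden* otherwise.

**Claim 1:** There is a constant $C$, depending only on $N,T,|\mathcal A|$ and $\eta$, such that

$$\Big|\,\mathbf E_0\Big[X\prod_{J\in\mathcal J}\rho_J\Big]-\mathbf E_0\Big[X\prod_{J\text{ exposed}}\rho_J\Big]\Big|\;\le\;C\cdot4^{-s/2^{d+1}}.$$

*Proof of Claim 1.* We remove the hidden factors one at a time. To remove $\rho_J$, condition on $\mathbf y$ and on all shares that do not belong to $J$. The other factors become constants, with product at most $2^{|\mathcal J|}$.

The variable $X$ is now a function of the table $(g_t(S_t,x_i))_{t,i}$. It is thus a linear combination, with coefficients at most $e^{\eta N}$, of the indicators of the at most $|\mathcal A|^{TN}$ possible tables. Since $J$ is hidden, it is contained in no set $I_t\cup\{i\}$. Each entry of the table therefore ignores at least one share of $J$. Each indicator can then be written as $\prod_{j\in J}f_j$, where $f_j$ has values in $\{0,1\}$ and does not depend on the share of $j$.

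The additive characters $\chi$ of $\mathbb F_J$ take values $\pm1$, and

$$\rho_J-1=-\frac1{2^{|J|}-1}\sum_{\chi\ne1}\chi(\mathbf y_J)\,\chi(\phi_J).$$

It suffices to bound $\mathbf E\big[\chi(\phi_J)\prod_jf_j\big]$ for $\chi\ne1$. Take two independent copies of each share of $J$. For $\omega\in\{0,1\}^J$, let $\phi_J^\omega$ be computed from copy $\omega_j$ of share $j$. Applying the Cauchy–Schwarz inequality once for each $j\in J$ eliminates $f_j$ and duplicates share $j$, which gives

$$\Big|\mathbf E\,\chi(\phi_J)\prod_{j\in J}f_j\Big|^{2^{|J|}}\le\mathbf E\,\chi\Big(\sum_\omega\phi_J^\omega\Big)=\mathbf E\,\chi\Big(\sum_{c=1}^s\prod_{j\in J}\big(v^0_{j,J}(c)+v^1_{j,J}(c)\big)\Big).$$

The terms $a_{j,J}$ cancel because each copy occurs $2^{|J|-1}$ times and $|J|\ge2$. The last expectation factors over $c$. Averaging over one element of the product shows that each factor is the probability that one of the other $|J|-1$ uniform elements is zero. This is at most $(|J|-1)2^{-|J|}\le\frac14$. Since $|J|\le d+1$, the claim follows.

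**Claim 2:** If $N$ is large enough in terms of $d,l,T$ and $\eta$, then for every $s$,

$$\mathbf E_0\Big[X\prod_{J\text{ exposed}}\rho_J\Big]\;\le\;e^{N\eta^2/8}.$$

*Proof of Claim 2.* Let $I=I_1\cup\dots\cup I_T$. For $i\notin I$, let $\mathcal J^{(i)}$ consist of the sets $J\in\mathcal J$ with $J\setminus I_t=\{i\}$ for some $t$. Every exposed set either lies in $I$ or belongs to exactly one $\mathcal J^{(i)}$.

Work under the density $\prod_{J\text{ exposed}}\rho_J$, and condition on the examples indexed by $I$. This fixes the classifier. The remaining examples are independent, and $(x_i,y_i)$ is uniform among the pairs that satisfy the constraints in $\mathcal J^{(i)}$.

For uniform $x_i$, the terms $a_{i,J}$ make the values $(\phi_J)_{J\in\mathcal J^{(i)}}$ independent and uniform. A given label is thus allowed for a fraction $\prod_J(1-2^{-|J|})$ of $\mathcal X_i$, and both labels are allowed for a fraction $\prod_J(1-2^{1-|J|})$. Wherever both are allowed, the classifier errs on one of them. Its probability $p_i$ of erring on $(x_i,y_i)$ therefore satisfies

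$$p_i\;\ge\;\frac12\prod_{J\in\mathcal J^{(i)}}\frac{2^{|J|}-2}{2^{|J|}-1}\;\ge\;\frac12\exp\Big(-\sum_{t=1}^TL(I_t,i)\Big).$$

By Jensen's inequality and Proposition 7, for large $N$,

$$\frac1N\sum_{i\notin I}p_i\;\ge\;\frac12e^{-T(\Gamma+o(1))}-\frac{Tl}{2N}\;\ge\;\epsilon_0 .$$

Since $NR$ is at least the number of errors outside $I$, Hoeffding's lemma proves the claim.

**Paying for the learner's choices.** There are at most $W=(N+1)^{lT}2^{|\mathcal A|^T}$ choices of the index sequences and of $\Phi$. Take $N$ large enough that Claim 2 holds, $\eta^2N\ge1$, and $\ln(2W)\le\eta^2N/8$. Then take $s$ large enough that the error in Claim 1 is at most $1$. For our random $D$, we obtain $\mathbf E\,X\le2e^{N\eta^2/8}$, whatever the functions $g_t$ are.

We may therefore average over random $g_t$. For each $t$ and each of the finitely many sequences $S'$, draw an independent message $\mu\sim P_{S'}$ and set $g_t(S',\cdot)=h_{S'}^\mu$. Now sum over the $W$ choices. It follows that there is one outcome $D$ for which, simultaneously for all $S_1,\dots,S_T$ and $\Phi$,

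$$\mathop{\mathbf E}_{(\mu_t)\sim P_{S_1}\times\dots\times P_{S_T}}e^{\eta N(\epsilon_0-R)}\;\le\;2We^{N\eta^2/8}\;\le\;e^{N\eta^2/4}.$$

The change-of-measure inequality $\mathbf E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbf E_Pe^f$ then gives

$$\mathbf E_Q\,R\;\ge\;\epsilon_0-\frac\eta4-\frac{\mathrm{KL}(Q\,\|\,P_{S_1}\times\dots\times P_{S_T})}{\eta N}.$$

Since $1/(\eta N)\le\eta$, the theorem follows. □

To finish the proof of Theorem 2, consider a finite scheme for this class that always reaches risk $\epsilon$ with $T$ voters. Give its message set $\mathcal M$ the uniform prior. Any fixed choice of $T$ messages then has divergence $T\ln|\mathcal M|$. Letting $\eta\to0$ in Theorem 8 gives $\epsilon\ge\frac12e^{-T\Gamma}$, that is, $T\ge\Gamma^{-1}\ln\frac1{2\epsilon}$. When $l=d$, we have $\Gamma^{-1}\ge2^{d+1}-2\ge\Lambda$. This proves both lower bounds.

### 2.4. Consequences for Aligned Posteriors

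We now return to the votes of Germain et al. (2011), which may involve any number of binary voters. A prior $P$ and a posterior $Q$ are distributions over pairs consisting of a sequence of training indices and a message. The margin is $M_Q(x,y)=\mathbf E_{h\sim Q}\,yh(x)$. When each voter comes with its negation, $Q$ is *aligned* if it gives every such pair the same total weight as $P$ does.

Alignment removes the KL term from their risk bound, but it prevents the learner from favoring informative examples. The next corollary shows that, in the worst case, this costs little in mean margin. Its first part is the known one-inclusion guarantee, restated for aligned posteriors.

**Corollary 9.** *Let $1\le d\le l<2d$.*

1. *Every class of VC dimension at most $d$ has a scheme of size $l$, a prior and an aligned posterior such that, for all realizable $D$ and all $m\ge l$,*
$$\mathop{\mathbf E}_{S\sim D^m}\ \mathop{\mathbf E}_{(x,y)\sim D}M_Q(x,y)\;\ge\;\frac1{\tau_d}\;\ge\;\frac1{2\Lambda}.$$
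2. *For the class of Theorem 8, every binary scheme of size $l$, and all $\kappa,\eta>0$, there is a realizable $D$ such that, on every training sequence from $D$, every posterior with $\mathrm{KL}(Q\|P)\le\kappa$ satisfies*
$$\mathop{\mathbf E}_{(x,y)\sim D}M_Q(x,y)\;\le\;1-e^{-\Gamma}+\eta .$$

*The ratio of $1-e^{-\Gamma}$ to $1/\tau_d$ is at most $4(l-d)^{3/2}+2$. When $l=d$, both equal $1/(2^{d+1}-1)$.*

*Proof.* Rubinstein et al. (2009) prove that a set $H\subseteq\{-1,+1\}^n$ of VC dimension at most $d$ spans at most $\beta n|H|$ edges of the cube, where $\beta=\binom{n-1}{\le d-1}/\binom n{\le d}$. The same then holds for every subset of $H$. By the fractional form of Hall's theorem, each edge can be divided between its endpoints so that no vertex receives more than $\beta n$. Averaging makes this rule commute with permutations of the coordinates.

Following Haussler et al. (1994), use these fractions as the error probabilities for predicting one label from the other $l$. By exchangeability, the mean prediction $k'(S',x)\in[-1,1]$ satisfies $\mathbf E\,yk'(S',x)\ge1-2\beta=1/\tau_d$. As in Germain et al. (2011), take the voters $\pm\operatorname{sgn}(k'(S',x)-\sigma)$, with a uniform prior on the $l$ distinct training indices, on $\sigma\in[-1,1]$ and on the sign. Moving all the weight to the sign $+$ gives the aligned posterior of part 1.

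For part 2, apply Theorem 8 with $T=1$, with $\Phi$ the identity, and with $\eta/(2+2\kappa)$ in place of $\eta$. Average over the compression sequence drawn from $Q$. By the chain rule, the average divergence of the messages is at most $\kappa$. The result follows because the mean margin equals $1-2\,\mathbf E_{h\sim Q}R_D(h)$. □

The KL-free bound does have a cost in sample size. Theorem 5 of Germain et al. (2011) uses a polynomial loss $\zeta$ that is convex and nonnegative on $[-1,1]$, has nonnegative coefficients, and satisfies $\zeta(0)\ge1$. For nonconstant $\zeta$, it bounds $\mathbf E_D\,\zeta(-M_Q)$ by the empirical loss plus a term that is at least $\zeta(1)\sqrt{8l/m}$.

An aligned posterior has divergence at most $\ln2$ from the prior symmetrized over signs. Part 2 therefore gives a distribution on which every aligned posterior has mean margin at most $\Gamma$. By convexity,

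$$\mathbf E_D\,\zeta(-M_Q)\;\ge\;1-\zeta'(0)\,\Gamma\;\ge\;1-\zeta(1)\,\Gamma .$$

If the bound holds and is at most $\frac12$, then $\zeta(1)\ge1/(2\Gamma)$, and hence

$$m\;\ge\;8l/\Gamma^2\;=\;\Lambda^2/\mathrm{poly}(d).$$

In contrast, apply Theorem 4 to the empirical distribution with $T=\lfloor\Psi\ln m\rfloor+1$. The resulting vote makes no training error and is described by $lT$ training indices. By the compression bound of Littlestone & Warmuth (1986), when $lT<m$ its risk is at most $(lT\ln m+\ln\frac1\delta)/(m-lT)$ with probability at least $1-\delta$. For fixed $\delta$, this falls below $\frac12$ at $m=\Lambda\cdot\mathrm{poly}(d)$. Up to polynomial factors, the sparse vote is thus certified from the square root of the number of examples that the KL-free bound requires with voters of the same size.
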